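# On the Privacy of Anonymized Networks with Limited Independence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pedarsani and Grossglauser showed that two samples of a random network can be matched from structure alone once the mean degree $d$ exceeds a multiple of $\log n$. Their model assumes full independence, which they examine by testing pairs and triples of edges. We ask how much independence their conclusion needs. Call a model *$k$-wise* if every $k$ node pairs behave exactly as in theirs.

For every $d\ge\log n$, every sampling probability $s$ and every $k$, we construct a $k$-wise model in which no attacker identifies more than $d^{O(k)}$ nodes in expectation. We prove a converse when $s$ is fixed, $s^2$ exceeds Otter's constant $0.338\ldots$, and $\log n\le d\le e^{c\sqrt{\log n}}$. If $k$ is at least a large multiple of $\log d$, one attack identifies $(1-o(1))\min\{n,d^{\Omega(k)}\}$ nodes in expectation in every $k$-wise model. In this range, the independence needed to identify almost all nodes is therefore $\Theta(\log n/\log d)$. The same holds for perfect matching if also $d\ge(\log n)^{1+\varepsilon}$.

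**Categories and Subject Descriptors:** G.3 [Mathematics of Computing]: Probability and Statistics

**General Terms:** Theory

**Keywords:** de-anonymization, graph matching, $k$-wise independence, automorphisms

## 1. INTRODUCTION

Removing the names from a social network does not protect its users if the remaining graph can be aligned with a labeled one. Pedarsani and Grossglauser [14] made this threat precise with the $G(n,p;s)$ model, in which two graphs are sampled at rate $s$ from an Erdős–Rényi generator. For fixed $s$ and $p\to0$, they proved that all nodes can be identified once $d=np$ is a large enough multiple of $\log n$.

Full independence cannot be checked on data, but the independence of a few edges at a time can. Accordingly, [14] reports tests on pairs and triples of edges in an email network. It leaves open whether the independent model predicts the true boundary of privacy, and it conjectures that a generator with more structure would be easier to attack.

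Suppose that a network model passes *every* test on $k$ edges exactly. Must its nodes be identifiable?

**Contribution.** We prove two results.

1. For all $d\ge\log n$, $s$ and $k$, some $k$-wise model allows at most $d^{Ck}$ nodes to be identified in expectation (Theorem 4.1). Its generator is exactly $k$-wise independent, yet its automorphism group has at most $d^{Ck}$ orbits on average.
2. Fix $s$ with $s^2>\alpha\approx0.338$, and let $\log n\le d\le e^{c\sqrt{\log n}}$ and $k\ge C\log d$. Then one attack identifies $(1-o(1))\min\{n,d^{ck}\}$ nodes in expectation in every $k$-wise model (Theorem 5.1). It can be made perfect if also $d\ge C\log n$ and $k\ge C\log n/\log(d/\log n)$ (Theorem 5.2).

As an example, take $d=\log^2n$ and $s=0.9$, well inside the region covered by [14]. For any fixed $k$, there is a $k$-wise model in which only polylogarithmically many users can be identified. With $k$ a small multiple of $\log n/\log\log n$, this number can still be held to $\sqrt n$. With $k$ a large multiple, every $k$-wise model exposes every user.

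Like [14], we study feasibility and place no limit on computation.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 constructs the anonymous networks, Section 5 gives the attack, and Section 6 discusses what remains open.

## 2. RELATED WORK

The relevant work falls into two groups: 1) matching correlated random graphs, and 2) random graphs with prescribed local statistics.

In the first group, Cullina and Kiyavash [4] and Wu, Xu and Yu [17] sharpened the condition of [14]. For sparse graphs the threshold for perfect matching is $ds^2\sim\log n$. Later variants include corrupted nodes [2] and inhomogeneous generators [16].

Mao, Wu, Xu and Yu [11] match in polynomial time when $s^2>\alpha$, by counting trees with $\Theta(\log n)$ edges. Their analysis of almost exact matching uses means and variances of scores built from these counts, so it extends to $k=\Theta(\log n)$. This is the best bound for our problem that we can extract from the literature, and we improve it by a factor $\log d$.

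Our attack borrows several ingredients. Its local test is assembled from the orthogonal tree polynomials of Ganassali, Massoulié and Semerjian [7]. Growing a matching from small subgraphs appears in [12, 3], and repairing a matching by repeated neighbor counts appears in [10].

In the second group, Alon and Nussboim [1] study which properties of $G(n,p)$ survive $k$-wise independence. We use their trace argument in Theorem 5.2. They also give a pairwise independent graph with $p=1/2$ that consists of two cliques, and Doron et al. [5] extend the argument to $k=3$. These are the closest precedents we know for Theorem 4.1. Small graphs that *approximate* the local statistics of a large graph of high girth are constructed in [6]. Our construction needs exact equality of subgraph counts, with both $k$ and $d$ growing.

## 3. PROBLEM DEFINITION AND MODEL

In $G(n,p;s)$, the generator $G$ is distributed as $G(n,p)$. Each of its edges enters $G_1$ with probability $s$ and $G_2$ with probability $s$, all independently. We call this the *independent model*. The *state* of a node pair records which of $G,G_1,G_2$ contain it.

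A **$k$-wise $G(n,p;s)$ model** is any distribution of $(G,G_1,G_2)$ under which the states of any $k$ pairs have the same joint law as in the independent model. Consequently, a polynomial of degree at most $k$ in the edge indicators has the same mean in both models.

The attacker sees $G_1$ and $\pi(G_2)$, where $\pi$ is an independent uniform permutation of the node set $V$. An *attack* outputs a map $\varphi:V\to V$, and it *identifies* $v$ if $\varphi(v)=\pi(v)$. A *perfect matching* identifies every node.

Throughout, $n$ is large, logarithms are natural, and $d=np\ge\log n$. We write $e(H)$ for the number of edges of $H$, and $t_H(F)$ for the number of subgraphs of $F$ isomorphic to $H$. Subgraphs need not be induced. "A.a.s." means with probability tending to one.

## 4. CONDITIONS FOR ANONYMITY

**THEOREM 4.1.** *There is an absolute constant $C$ with the following property. For all large $n$, all $d\ge\log n$, $s\in(0,1]$ and $k\ge1$, there is a $k$-wise $G(n,p;s)$ model in which:*

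*(a) the expected number of orbits of $\mathrm{Aut}(G)$ on $V$ is at most $d^{Ck}$;*

*(b) given $G$, the edges of $G_1$ and $G_2$ are sampled fully independently;*

*(c) every attack, even one that knows $G$, identifies at most $d^{Ck}$ nodes in expectation.*

PROOF. We draw a graph from $G(n,p)$ and rebuild it from many copies of a few small graphs, without changing the count of any subgraph with at most $k$ edges.

We may assume $d^{Ck}\le n$, since otherwise the independent model works. Then $4k+1\le d$. Implied constants in this proof are absolute and do not depend on $C$.

Let $\mathcal T$ be the set of unlabeled trees with at most $k$ edges, including the single node $\bullet$. Its size is $L=2^{O(k)}$. Put
$$t(F)=(t_T(F))_{T\in\mathcal T},\qquad \rho_T=d^{e(T)}/\mathrm{aut}(T).$$
The vector $t$ is additive over disjoint unions.

We begin with estimates for $G(N,d/N)$. By choosing a spanning tree first, we see that $K_N$ has at most $(3N)^v v^{2(e-v+1)}$ connected subgraphs with $v$ nodes and $e$ edges. Hence, among connected subgraphs of $G(N,d/N)$ with at most $4k$ edges,
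$$\mathsf E[\text{total number}]\le Nd^{O(k)},\qquad \mathsf E[\text{number with a cycle}]\le d^{O(k)}.\tag{1}$$
For $T\in\mathcal T$ we also have
$$|\mathsf E t_T-N\rho_T|\le d^{O(k)},\quad \mathrm{Var}\,t_T\le Nd^{O(k)},\quad \mathsf E(t_T-\mathsf Et_T)^4\le N^2d^{O(k)}.\tag{2}$$
The first bound is a direct count. For the other two, expand over tuples of copies of $T$. A tuple contributes only if each copy shares an edge with another. Its union then has one component in the variance, and at most two in the fourth moment. The contribution is at most 16 times the probability that the union is present, and each union arises from $2^{O(k)}$ tuples. Now apply (1).

The main step is to show that $\rho$ lies well inside the set of tree densities of small graphs without short cycles.

**LEMMA 4.1.** *There is an absolute constant $C_1\ge2$ with the following property. Let $m=\lceil d^{C_1k}\rceil\le n$. Let $\mathcal H$ consist of the graphs on $m$ nodes with maximum degree at most $10d$ and no cycle of length at most $k$. Then every $x\in\mathbb R^{\mathcal T}$ with $x_\bullet=1$ and $\|x-\rho\|_\infty\le1/m$ lies in the convex hull of $\{t(H)/m:H\in\mathcal H\}$.*

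PROOF OF LEMMA. Implied constants here do not depend on $C_1$. If the claim fails, a separating hyperplane gives coefficients $(\gamma_T)_{T\ne\bullet}$ with $\max|\gamma_T|=1$ such that
$$f(H):=\sum_T\gamma_Tt_T(H)\ \ge\ m\sum_T\gamma_Tx_T\qquad\text{for all }H\in\mathcal H.\tag{3}$$
Let $\theta=d/m$ and $\Gamma\sim G(m,\theta)$. Obtain $\Gamma'\in\mathcal H$ by deleting every edge that lies on a cycle of length at most $k$ or touches a node of degree above $10d$.

By (1), the first kind of deletion destroys at most $d^{O(k)}$ copies of trees from $\mathcal T$ in expectation. The same holds for the second kind. Indeed, given that a copy is present, each of its nodes has degree above $10d$ with probability at most $\mathsf P\{\mathrm{Bi}(m,\theta)\ge9d\}\le e^{-d}\le1/m$. Thus $\mathsf E|f(\Gamma)-f(\Gamma')|\le d^{O(k)}$.

Put $Y=f(\Gamma)-\mathsf Ef(\Gamma)$. By (2), the right side of (3) is within $d^{O(k)}$ of $\mathsf Ef(\Gamma)$. Applying (3) to $\Gamma'$ gives
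$$Y\ge-|f(\Gamma)-f(\Gamma')|-d^{O(k)}.$$
Since $\mathsf EY=0$, this implies $\mathsf E|Y|\le d^{O(k)}$. Hölder's inequality and (2) yield
$$\mathsf EY^2\le(\mathsf E|Y|)^{2/3}(\mathsf EY^4)^{1/3}\le m^{2/3}d^{O(k)}.\tag{4}$$

For a lower bound, choose $T$ maximizing $|\gamma_T|(3d^2)^{e(T)}$. Then $|\gamma_T|\ge(3d^2)^{-k}$. Expand $Y$ in the orthogonal functions $\prod_{e\in F}(\mathbf 1_{\{e\in\Gamma\}}-\theta)$. If $F$ is a copy of $T$, its coefficient is
$$\sum_{F'\supseteq F}\gamma_{F'}\,\theta^{e(F')-e(F)},$$
where $F'$ ranges over trees in $K_m$ with at most $k$ edges. At most $((k+1)m)^i$ such trees have $i$ additional edges, and each of them has $|\gamma_{F'}|\le|\gamma_T|(3d^2)^{-i}$. The coefficient therefore has absolute value at least $|\gamma_T|(1-\sum_{i\ge1}3^{-i})=|\gamma_T|/2$. Hence
$$\mathsf EY^2\ge\tfrac14\gamma_T^2\,t_T(K_m)\,(\theta(1-\theta))^{e(T)}\ge md^{-O(k)}.$$
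This contradicts (4) when $C_1$ is large. □

We now fix $C_1$, so that $m=d^{O(k)}$, and pass from convex combinations to exact counts.

**LEMMA 4.2.** *Let $C$ be large enough. If $y\in\mathbb Z^{\mathcal T}$ and $\|y-n\rho\|_\infty\le n/m^2$, then $y=t(F)$ for a graph $F$ with no cycle of length at most $k$ and with at most $L(m+k+1)$ orbits.*

PROOF OF LEMMA. The unit vector at a tree $T$ equals
$$\sum_{S\subseteq\text{leaves}(T)}(-1)^{|S|}\,t(T-S),$$
where leaves are nodes of degree one. Indeed, a subtree cancels from this sum unless it contains every leaf, in which case it is $T$. So every integer vector $u$ can be written as $\sum_T\beta_Tt(T)$ with integers $|\beta_T|\le2^{k+1}\|u\|_1$.

Set $Q=\lceil2^{k+1}L^2m(10d)^k\rceil$ and $y'=y-Q\sum_Tt(T)$. For large $C$ we have $\|y'-n\rho\|_\infty\le2n/m^2$. Therefore
$$\|y'/y'_\bullet-\rho\|_\infty\le8d^k/m^2\le1/m.$$
Lemma 4.1 and Carathéodory's theorem give $y'=\sum_{i=1}^Lw_it(H_i)$ with $w_i\ge0$ and $H_i\in\mathcal H$.

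The integer vector $u=y'-\sum_i\lfloor w_i\rfloor t(H_i)$ satisfies $\|u\|_1\le L^2m(10d)^k$. Its coefficients thus satisfy $|\beta_T|\le Q$. Let $F$ be the disjoint union of $\lfloor w_i\rfloor$ copies of each $H_i$ and $Q+\beta_T$ copies of each $T$. Then $t(F)=y$. Copies of the same graph can be permuted, which gives the bound on orbits. □

Draw $G_0\sim G(n,p)$. Let $R$ be the union of its connected subgraphs that contain a cycle and have at most $k$ edges. Each subtree of $R$ meets one of these subgraphs, so (1) gives $\mathsf E\|t(R)\|_1\le d^{O(k)}$.

By (2) and the inequalities of Chebyshev and Markov, $y=t(G_0)-t(R)$ satisfies the hypothesis of Lemma 4.2 except with probability $d^{O(k)}/n$. When it does, let $G'$ be the disjoint union of $R$ and $F$. Otherwise let $G'=G_0$. In both cases $G'$ has $n$ nodes. Its expected number of orbits is at most
$$\mathsf E\,t_\bullet(R)+L(m+k+1)+n\cdot d^{O(k)}/n\ \le\ d^{Ck}.$$

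By construction, $t_H(G')=t_H(G_0)$ for every connected $H$ with at most $k$ edges. This extends to all $H$ with at most $k$ edges and no isolated nodes, by the standard argument behind Kocay's lemma [8]. Split $H$ into one component $H'$ and the rest $H''$. Then $t_{H'}t_{H''}$ is a fixed positive multiple of $t_H$, plus a fixed combination of counts of graphs with fewer components and at most $k$ edges. Induction on the number of components gives the claim.

Let $G$ be a uniform relabeling of $G'$. For any set $H$ of at most $k$ pairs,
$$\mathsf P\{H\subseteq G\}=\mathsf E\,t_H(G_0)/t_H(K_n)=p^{e(H)}.$$
By inclusion–exclusion, $G$ is $k$-wise independent. Sampling $G_1$ and $G_2$ independently from $G$ gives a $k$-wise model satisfying (a) and (b).

For (c), condition on $G$ and let $\psi$ be an independent uniform automorphism. Replacing $G_2$ by $\psi(G_2)$ does not change the model. The attacker then sees $\pi'(G_2)$, where $\pi'=\pi\psi$ is independent of $\psi$. Given $G,G_1,G_2,\pi'$, the correct answer $\pi'(\psi^{-1}(v))$ is uniform over as many values as there are nodes in the orbit of $v$. Each orbit therefore contributes at most one identified node in expectation. □

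The theorem applies to every cost function, and it holds even for $s=1$, when the attacker has a perfect copy of the network. For $k=o(\log n/\log d)$, only $n^{o(1)}$ nodes can be identified.

## 5. CONDITIONS FOR MATCHING

Otter [13] showed that there are $(\alpha+o(1))^{-i}$ unlabeled rooted trees with $i$ edges, where $\alpha=0.338\ldots$. In this section $s$ is fixed, and all constants may depend on $s$. Our attacks ignore labels, so we take $\pi$ to be the identity in the analysis.

**THEOREM 5.1.** *Fix $s\in(0,1]$ with $s^2>\alpha$. There are $c,C>0$ such that, if*
$$\log n\le d\le e^{c\sqrt{\log n}}\qquad\text{and}\qquad k\ge C\log d,$$
*then an attack depending only on $n,p,s,k$ identifies at least $(1-o(1))\min\{n,d^{ck}\}$ nodes in expectation in every $k$-wise $G(n,p;s)$ model.*

PROOF. We match the triangles of the two graphs and then walk outward. Each decision involves only $d^{O(1)}$ candidates, so a polynomial of low degree can make it. We bound each possible first error separately, so the degrees of these polynomials do not add up along the walk.

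Write $a=ds$, $\lambda=ds^2$ and $r=\log n/\log d$.

**A local score.** For a rooted tree $\tau$ and a rooted graph $H$, let $\mathrm{emb}(\tau,H)$ count the injective homomorphisms that preserve the root. Define
$$g_\tau(H)=a^{-e(\tau)/2}\sum_S(-a)^{|S|}\,\mathrm{emb}(\tau-S,H),$$
where $S$ ranges over sets of non-root leaves of $\tau$.

Let $\mathbb T$ be a Galton–Watson tree with Poisson($d$) offspring. Give each edge mark 1 with probability $s$ and mark 2 with probability $s$, independently. Let $\mathbb T_i$ be the component of the root in the edges with mark $i$. The orthogonality in the next lemma is due to [7]. We include a proof because we also need the last assertion.

**LEMMA 5.1.** *We have*
$$\mathsf E\,g_\tau(\mathbb T_1)g_{\tau'}(\mathbb T_1)=\mathbf 1_{\{\tau=\tau'\}}\mathrm{aut}(\tau),\qquad \mathsf E\,g_\tau(\mathbb T_1)g_{\tau'}(\mathbb T_2)=\mathbf 1_{\{\tau=\tau'\}}\mathrm{aut}(\tau)s^{e(\tau)}.$$
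*For fixed $\tau$, each moment of $g_\tau(\mathbb T_i)$ is bounded uniformly in $d$. The moment bounds remain true if $\mathbb T$ is replaced by an arbitrarily marked path from the root, with an independent copy of $\mathbb T$ attached at each of its nodes.*

PROOF OF LEMMA. For a Poisson process of finite intensity $\nu$, the multiple integral of $f_1,\dots,f_t$ is
$$I(f_1,\dots,f_t)=\sum_{J\subseteq[t]}\ \prod_{i\in J}\Big(-\int f_i\,d\nu\Big)\sum_{(x_i)_{i\notin J}}\ \prod_{i\notin J}f_i(x_i),$$
where the $x_i$ are distinct points of the process. The diagram formula [9, Chapter 12] gives the mean of a product of such integrals, for functions with all moments finite. It is a sum over partitions of the functions into blocks of size at least two, with no two functions of one integral in the same block. A partition contributes $\prod_{\text{blocks}}\int\prod_{f\in\text{block}}f\,d\nu$.

The children of the root of $\mathbb T$, with their marks and subtrees, form a Poisson process. Let $\tau_1,\dots,\tau_t$ be the subtrees at the children of the root of $\tau$. For a child $x$, let $f_i(x)=0$ if its edge lacks mark 1. Otherwise let $f_i(x)$ be $g_{\tau_i}$ of its subtree with mark 1.

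We use induction on depth. By orthogonality to $g_\bullet=1$, the integral $\int f_i\,d\nu$ is $a$ if $\tau_i=\bullet$ and zero otherwise. Hence
$$g_\tau(\mathbb T_1)=a^{-t/2}I(f_1,\dots,f_t).$$
For two factors, the diagram formula sums over bijections between the branches of $\tau$ and $\tau'$. Each pair of branches carries intensity $a$ for equal marks and $\lambda=as$ for different marks. This gives both identities.

In a higher moment, a block of size $z\ge2$ contributes $O(a^{1-z/2})=O(1)$ after normalization, by induction and Hölder's inequality.

Finally, adding a child $x$ to the root changes $g_\tau$ by $a^{-1/2}\sum_if_i(x)g_{\tau\setminus i}$, where $\tau\setminus i$ omits the $i$th branch. Induction on $e(\tau)$ gives the last assertion. □

Since $s^2>\alpha$, the series $\sum_\tau s^{2e(\tau)}$ diverges. Fix $b\ge1$ such that
$$\sigma:=\sum_{e(\tau)\le b}s^{2e(\tau)}\qquad\text{satisfies}\qquad\kappa:=s^2\sigma>1.$$
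Put $\Lambda(H,H')=\sum_{e(\tau)\le b}s^{e(\tau)}g_\tau(H)g_\tau(H')/\mathrm{aut}(\tau)$. If $\mathbb T'$ is an independent copy of $\mathbb T$, Lemma 5.1 gives
$$\mathsf E\,\Lambda(\mathbb T_1,\mathbb T_2)=\sigma,\qquad \mathsf E\,\Lambda(\mathbb T_1,\mathbb T'_2)^2=\sigma.\tag{5}$$

Let $j\ge1$ and $h=j+b$. For a path $P=(u_0,\dots,u_h)$ in a graph, let $P[t]$ be that graph rooted at $u_t$, with the other nodes of $P$ deleted. Let $z(P)=(D-a)/\sqrt a$, where $D$ is the degree of the root of $P[h]$. The *score* of a node $u$ of one graph and a node $v$ of another is
$$\Phi=\sum_{P,P'}K(P,P')\,z(P)\,z(P'),\qquad K(P,P')=\prod_{t=1}^j\Lambda(P[t],P'[t]).$$
Here $P$ ranges over paths of length $h$ from $u$ in the first graph, and $P'$ over those from $v$ in the second. The score is a polynomial of degree $O(j)$ in the edge indicators. Set $M=s\lambda^h\sigma^j\ge1$.

**LEMMA 5.2.** *There is $C_2\ge1$ such that the following holds in the independent model when $d^{C_2j}\le n$. Let $\Phi$ be the score of $u$ in $G_1-S_1$ and $v$ in $G_2-S_2$, where $|S_1|,|S_2|\le\log n$. Condition on the states of at most $\log n$ pairs. Assume that each conditioned pair at $u$ has its other end in $S_1$, and each at $v$ has its other end in $S_2$. Then*
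$$\mathsf E\Phi^2=O(\kappa^{-j})M^2\qquad\text{if }u\ne v,\tag{6}$$
$$\mathsf E(\Phi-M)^2=O(d^{-1}+\kappa^{-j})M^2\qquad\text{if }u=v\text{ and }S_1=S_2.\tag{7}$$

PROOF OF LEMMA. We first work on trees. The weights $K$ depend only on the first $h$ generations. Given those generations, the variables $z$ have mean zero, variance one and bounded fourth moments. They are independent at distinct endpoints, and the two variables at a common endpoint have covariance $s$.

For $(\mathbb T_1,\mathbb T'_2)$, all cross terms in $\Phi^2$ vanish. By (5),
$$\mathsf E\Phi^2=\mathsf E\sum_{P,P'}K(P,P')^2=a^{2h}\sigma^j=s^{-2b-2}\kappa^{-j}M^2.$$
Here and below we use the Mecke formula [9, Chapter 4] in the following form. An expected sum over paths with a given overlap pattern is their expected number times the mean of the summand, where an independent copy of $\mathbb T$ is attached at every node of the paths.

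For $(\mathbb T_1,\mathbb T_2)$, the conditional mean of $\Phi$ is $sU$, where $U=\sum_PK(P,P)$ runs over paths with both marks. By (5), $s\,\mathsf EU=M$. The term indexed by $(P,P')$ is conditionally uncorrelated with all others except the one indexed by $(P',P)$. So the conditional variance is $O(\sum K(P,P')^2)$.

Consider two paths that share exactly $i$ edges. If $i=0$, their attached trees are independent and (5) applies at every level. If $i\ge1$, split the levels into three kinds of independent groups:

- each single level $t<i$;
- the block $i\le t\le i+b$;
- each single level $t>i+b$.

A group of the first two kinds contributes $O(1)$, by Lemma 5.1 and Hölder's inequality. Groups of the third kind are given by (5). Since $\sigma\ge1$, there is a constant $A$ with
$$\mathsf E\sum_{P,P'}K(P,P')^2\le\sum_{i=0}^h\lambda^ia^{2(h-i)}A^i\sigma^j=O(a^{2h}\sigma^j),$$
$$\mathsf EU^2\le\sum_{i=0}^h\lambda^{2h-i}A^i\sigma^{2j}=(1+O(1/d))(\mathsf EU)^2.$$
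This proves (6) and (7) for trees.

To pass to graphs, explore $G-S_1$ from $u$ and $G-S_2$ from $v$ to depth $h+1$, using one exploration if $u=v$. At a given step, let $x$ count the nodes that are already discovered, lie in $S_1\cup S_2$, or belong to a conditioned pair. Except with probability $O(xp)$, the step finds no new edge to these nodes and can be coupled with Poisson($d$) offspring. The first $h+1$ generations of $\mathbb T$ have mean square size $d^{O(j)}$. The whole coupling therefore fails with probability $d^{O(j)}/n$.

In both settings $|\Phi|\le(d+D_*)^{O(j)}$, where $D_*$ is the largest degree encountered. A Chernoff bound gives $\mathsf P\{D_*>x+\log n\}\le ne^{-x}$ for $x\ge9d$. Since $j\le\log n\le d$, we get $\mathsf E\Phi^4\le d^{O(j)}$. Also $M\le d^{O(j)}$. By Cauchy–Schwarz, failure of the coupling changes the left sides of (6) and (7) by at most $d^{O(j)}n^{-1/2}$. This is at most $\kappa^{-j}$ for large $C_2$. □

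**The attack.** Set
$$\ell=\min\{\lfloor k/C_3\rfloor,\lfloor2r\rfloor\},\qquad j=\lfloor\ell/(2C_2)\rfloor,\qquad 1+\delta=\kappa^{1/(8C_2)},\qquad B=(1+\delta)\lambda.$$
Every polynomial used below has degree $O(\ell)$, and we choose the constant $C_3$ so that these degrees are at most $k$. For $C$ large and $c$ small, $\ell/\log d$ exceeds any prescribed constant. We may therefore assume
$$d^{C_2j}\le n,\qquad(1+\delta)^\ell\le\kappa^{j/2},\qquad\kappa^{j/2}\ge d^{10},\qquad\ell=o(\log n).\tag{8}$$

A *lollipop* of length $t\ge0$ is a triangle with a marked node, together with a path of length $t$ from that node which otherwise avoids the triangle. Its *end* is the last node of the path. It is *common* if it lies in $G_1\cap G_2$. The expected number of common lollipops of length $t\le\ell$ is $N_t=(\tfrac12+o(1))\lambda^{t+3}$. Write $N=N_\ell$.

Consider pairs $(x,y)$ of lollipops of equal length, with $x$ in $G_1$ and $y$ in $G_2$. A pair *passes* if its two ends have score at least $M/2$, after the other nodes of $x$ are deleted from $G_1$ and those of $y$ from $G_2$. An *extension* of a pair lengthens both paths by one edge. The attack has three steps.

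1. Accept all passing pairs of length zero.
2. For each accepted pair of length less than $\ell$, accept its passing extensions if there are at most $B$ of them. Otherwise accept none.
3. Each accepted pair $(x,y)$ of length $\ell$ votes for matching the end of $x$ to the end of $y$. Map each node of $G_1$ to a candidate with the most votes, breaking ties at random.

Let $W(v)$ count the common lollipops of length $\ell$ that end at $v$. Its mean is $w=N/n$.

**LEMMA 5.3.** *We have $\mathsf EW(v)^2\le(1+O(1/d))w^2+w$. If $Z$ counts the paths of a given length at most $\ell$ in $G_1\cap G_2$ that start at $v$ and avoid a fixed set of at most $\log n$ other nodes, then $\mathrm{Var}\,Z=O(1/d)(\mathsf EZ)^2$.*

PROOF OF LEMMA. These are moments of degree $O(\ell)$, so we may use the independent model. Fix a lollipop $P$ of length $\ell$ in $K_n$ ending at $v$, and let $P'$ be a uniform one. With $q=ps^2$,
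$$\frac{\mathsf EW(v)^2}{w^2}=\mathsf E\,q^{-e(P\cap P')}\le\sum_{F\subseteq E(P)}q^{-|F|}\,\mathsf P\{F\subseteq P'\}.$$
The term $F=E(P)$ equals $1/w$. Any other term is at most a product of weights, one for each component of $F$. A component with $e$ edges and $z$ nodes other than $v$ has weight $q^{-e}(2/n)^z$ times its number of placements in a lollipop, with $v$ held at the end.

For each $e\ge1$, there are three possibilities:

- Trees containing $v$: there are $O(1)$, each with $O(1)$ placements and $z=e$.
- Trees avoiding $v$: there are $O(\ell)$, each with $O(\ell)$ placements and $z=e+1$.
- Proper connected subgraphs containing the triangle: there is at most one, with $O(1)$ placements and $z=e$.

The weights sum to $\sum_{e\ge1}O(1+\ell^2/n)(2/\lambda)^e=O(1/d)$. The terms with $F\ne E(P)$ therefore sum to at most $\exp(O(1/d))$. For paths, only the first two possibilities occur, and they also cover the full path. □

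**False votes.** A vote is *false* if $x\ne y$. It descends from a passing pair at the first length $t$ where $x$ and $y$ differ. That pair has at most $B^{\ell-t}$ voting descendants, whatever the rest of the graphs looks like.

The indicator of passing is at most $4\Phi^2/M^2$. Multiplying by the indicators of the lollipop edges gives a polynomial of degree $O(\ell)$, whose mean we may compute in the independent model.

For $t\ge1$, (6) bounds the expected number of such passing pairs by $O(N_{t-1}a^2\kappa^{-j})$. For $t=0$, (6) applies when the two triangles are equal or disjoint, and gives $O(d^6\kappa^{-j})$. The expected number of pairs of distinct intersecting triangles is $O(d^6/n)=O(d^6\kappa^{-j})$. By (8),
$$\mathsf E[\text{false votes}]=O(\ell d^6\kappa^{-j})(1+\delta)^\ell N=o(N).\tag{9}$$

**Lost votes.** A common lollipop $x$ of length $\ell$ is *lost* if $(x,x)$ is not accepted. Call a common lollipop $x$ of length $t\le\ell$ *bad* if $(x,x)$ fails to pass or has more than $B$ passing extensions. Every lost lollipop has a bad initial part.

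Let $Y_x$ count the common one-edge extensions of $x$, and write $\Phi_{x,y}$ for the score of a pair. The indicator that $x$ is bad is at most the polynomial
$$\xi_x=\frac{4(\Phi_{x,x}-M)^2}{M^2}+\frac{(Y_x-\lambda)^2}{\delta^2\lambda^2}+\sum_{x'\ne y'}\frac{4\Phi_{x',y'}^2}{M^2},$$
where the sum runs over extensions $(x',y')$ of $(x,x)$. In the independent model, given that $x$ is common, $Y_x$ is $\mathrm{Bi}(n-t-3,ps^2)$. By (6)–(8), the conditional mean of $\xi_x$ is $O(1/d+d^2\kappa^{-j})=O(1/d)$.

Let $Z_x$ count the ways to continue $x$ to length $\ell$ in $G_1\cap G_2$, and let $\mu_t=\mathsf EZ_x$. Then $N_t\mu_t=N$, and $Z_x$ involves no edge of $x$. Separating the cases $Z_x\le2\mu_t$ and $Z_x>2\mu_t$ shows that
$$Z_x\mathbf 1_{\{x\text{ bad}\}}\le2\mu_t\xi_x+2(Z_x-\mu_t)^2/\mu_t.$$
Multiply by the indicator that $x$ is common. The right side is again a polynomial of degree $O(\ell)$. Summing over $x$ and $t$ and using Lemma 5.3, we get
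$$\mathsf E[\text{lost lollipops}]\le\sum_{t=0}^\ell N_t\cdot O(\mu_t/d)=O(\ell/d)N=o(N).\tag{10}$$

**Counting identified nodes.** Let $\mathcal I$ be the set of identified nodes. If $v\notin\mathcal I$, then $W(v)$ is at most the number of lost lollipops ending at $v$ plus the number of false votes at $v$. By (9) and (10),
$$\mathsf E\sum_{v\in\mathcal I}W(v)\ge(1-o(1))N.$$
Cauchy–Schwarz and Lemma 5.3 now give
$$\mathsf E|\mathcal I|\ge\frac{(1-o(1))N^2}{\sum_v\mathsf EW(v)^2}\ge\frac{1-o(1)}{1/n+1/N}.$$
Since $\lambda\ge\sqrt d$, we have $N\ge\frac13\lambda^2\min\{n,d^{k/(2C_3)}\}$. Taking $c\le1/(2C_3)$ completes the proof. □

We next recover the full conclusion of [14].

**THEOREM 5.2.** *Fix $s\in(0,1]$ with $s^2>\alpha$. There are $c,C>0$ such that, if*
$$C\log n\le d\le e^{c\sqrt{\log n}}\qquad\text{and}\qquad k\ge\frac{C\log n}{\log(d/\log n)},$$
*then one attack finds a perfect matching a.a.s. in every $k$-wise $G(n,p;s)$ model.*

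PROOF. Put $\eta=s^2/20$. Let $A$ be the adjacency matrix of $G_1$ and let $X=A-\mathsf EA$. We claim that a.a.s.:

1. $\|X\|\le\eta d$;
2. every degree in $G_1\cap G_2$ is at least $\lambda/2$;
3. no two nodes have three common neighbors in $G$.

The third property fails with probability at most $n^5p^6=o(1)$.

For the first, let $\omega=d/\log n$ and $i=\lceil6\log n/\log\omega\rceil$. Then $2i\le k$ and $i/d\le7/\omega\le1$. In the independent model, the matrix Bernstein inequality [15] gives
$$\mathsf P\{\|X\|\ge y\}\le2n\exp\Big(-\frac{y^2}{2d+2y/3}\Big).$$
Integrating yields $\mathsf E\,\mathrm{tr}X^{2i}\le n^2(O(id))^i$. The trace has degree $2i$, so this bound also holds in a $k$-wise model. For large $C$, Markov's inequality gives
$$\mathsf P\{\|X\|>\eta d\}\le n^2(O(1/\omega))^i\le n^2\omega^{-i/2}\le1/n.$$
Similarly, by the scalar Bernstein inequality, the $2i$th central moment of a degree in $G_1\cap G_2$ is $(O(id))^i$. A union bound gives the second property.

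Since $k\ge Cr$, Theorem 5.1 provides a map $\varphi$ whose error set $S$ a.a.s. has size at most $\eta^2n$. Update $\varphi$ by sending each $u$ to a node $v$ that maximizes
$$|\{x:\ xu\in G_1,\ \varphi(x)v\in G_2\}|.$$
Suppose $u$ has fewer than $\lambda/5$ neighbors in $S$, in the graph $G_1$. Then $v=u$ scores at least $3\lambda/10$, and any other $v$ scores at most $2+\lambda/5$. So $u$ is identified. The new error set $S'$ therefore satisfies
$$\frac\lambda5\sqrt{|S'|}\le\|A\mathbf 1_S\|\le\eta d\sqrt{|S|}+p\sqrt n\,|S|\le2\eta d\sqrt{|S|}.$$
Thus $|S'|\le|S|/4$. After $\lceil\log n\rceil$ updates, no error remains. □

If $d\ge(\log n)^{1+\varepsilon}$ for a fixed $\varepsilon>0$, then $\log(d/\log n)=\Theta(\log d)$. For such $d$ in the range of Theorem 5.2, the least $k$ that guarantees a perfect matching is therefore $\Theta(\log n/\log d)$, by Theorem 4.1.

The case $s=1$ concerns the classical automorphism problem. If $G$ has a nontrivial automorphism, every attack misses a perfect matching with probability at least $1/2$. So for $(\log n)^{1+\varepsilon}\le d\le e^{c\sqrt{\log n}}$, the independence needed to force a random graph to be asymmetric a.a.s. is also $\Theta(\log n/\log d)$.

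## 6. DISCUSSION AND CONCLUSION

We have measured how far the independence assumption of [14] can be weakened. For sparse networks with $s^2>\alpha$, the required order is $\log n/\log d$, the typical distance between two nodes of $G(n,p)$. For every $s$, a model can agree exactly with $G(n,p;s)$ up to a small multiple of this order and still hide almost all of its users. Tests on a bounded number of edges therefore cannot, by themselves, locate the boundary of privacy when $d=n^{o(1)}$.

Our example is a worst case and is not meant to describe a real network. Its dependence lies in the generator, which is typically a union of many small components. It does show that the conjecture of [14], that structure helps the attacker, needs a hypothesis beyond the statistics of small sets of edges.

Four questions remain open:

- The constants in the two exponents do not match.
- For $s^2\le\alpha$, Theorem 4.1 still applies, but we have no matching attack. Much more independence may be needed there.
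- We have no matching attack for degrees above $e^{c\sqrt{\log n}}$.
- Our attack is not the edge-mismatch minimizer of [14], and we do not know how much independence that estimator needs.
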